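# Uniform improvement on the high-dimensional sample mean under independent symmetric non-Gaussian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $p$-dimensional mean vector under Mahalanobis loss from $n$ observations $y_i=\mu+\Sigma^{1/2}x_i$. Here $\Sigma^{1/2}$ is the symmetric square root of an unknown covariance matrix. The entries of the $x_i$ are independent draws from a fixed, unknown, symmetric law with unit variance and finite fourth moment. For every such law except the normal, one explicit translation equivariant estimator reduces the risk $p/n$ of the sample mean by a constant factor when $n$ is large and $p=O(n)$. The factor depends on the law and on the bound for $p/n$. The reduction holds simultaneously for all mean vectors and all positive definite $\Sigma$, also when $p>n$. Within this model, the sample mean is therefore asymptotically minimax for $p/n\to c\in(0,\infty)$ if and only if the data are normal. The estimator attains the Fisher information bound when $p=o(n)$. We prove that no estimator attains this bound when $p/n\to c>0$ and the law is non-normal with a regular density, and that no uniform constant-factor reduction is possible when $p/n\to\infty$.

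## 1. Introduction

In finance and genomics, mean vectors are often estimated from samples whose size $n$ is comparable to the dimension $p$. The Mahalanobis risk of the sample mean is $p/n$, so it does not vanish in such problems. Any reduction by a constant factor is then a first-order gain.

The usual remedy is shrinkage, which goes back to James and Stein [16]. Versions for $p>n$ with unknown covariance were given by Chételat and Wells [9] and Wang et al. [24], and Fathi et al. [11] studied non-normal errors. Bodnar, Okhrin and Parolya [7] worked in the standard model of random matrix theory, $y_i=\mu+\Sigma^{1/2}x_i$ with independent entries in $x_i$. For $p/n\to c$ they found the best linear combination of the sample mean and a target. Its weight on the sample mean is $s/(c+s)$, where $s$ is the squared Mahalanobis distance from $\mu$ to the line through the target. The gain disappears as $s$ grows, and they observed the same for all the competing estimators that they examined.

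For normal data this is unavoidable, because the sample mean is minimax. The model of [7], however, does not assume normality. This raises the question of whether some estimator keeps a first-order advantage for every mean vector and every covariance matrix.

In fixed dimension the answer is classical. Kagan, Linnik and Rao [17] characterized the normal law by the admissibility of the sample mean. Stein [22] and Stone [23] showed that the centre of an unknown symmetric law can be estimated as accurately as if the law were known; see also [6], and [20] for location tests under independent components. The multivariate theory relies on consistent estimation of the matrix that standardizes the data. This is not available when $p/n\to c>0$, and for $c>1$ the sample covariance matrix is singular. The high-dimensional location results of [14] take the error distribution, and hence its covariance, as known.

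We answer the question for independent, identically distributed, symmetric entries with finite fourth moment, with $\Sigma^{1/2}$ the symmetric root. Let $\mathcal I$ be the Fisher information of the entries and suppose that they are not normal, so that $\mathcal I>1$. The ratio of the minimax risk over all $(\mu,\Sigma)$ to the risk of the sample mean behaves as follows.

| Regime | Minimax risk divided by $p/n$ |
|---|---|
| $p/n\to0$ | tends to $1/\mathcal I$ |
| $p/n\to c\in(0,\infty)$ | stays away from $1$, and also from $1/\mathcal I$ for regular densities |
| $p/n\to\infty$ | tends to $1$ |

One estimator achieves the upper bounds in the first two rows. It uses no target, no knowledge of the law and no bound on the eigenvalues of $\Sigma$. For smooth non-normal densities we also show that not knowing $\Sigma$ adds a term of exact order $c^2$ to the information bound $c/\mathcal I$ as $c\to0$.

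Several ingredients are borrowed: odd moment conditions as a route to adaptation [19], trigonometric estimating functions [12], and the exchange of roles between subsamples [21]. The failure of the information bound at $c>0$ parallels results for regression M-estimators [5, 10]. The main new step is to show that a ridge inverse square root of the sample covariance matrix, although inconsistent, retains a fixed share of the individual entries of $x_i$ for every $\Sigma$.

Section 2 introduces an oracle correction of the sample mean, and Section 3 turns it into a bona fide estimator. Section 4 gives lower bounds for all estimators, and Section 5 treats other square roots of $\Sigma$. Section 6 summarizes. All proofs are in the Appendix.

## 2. Oracle correction of the sample mean vector

We observe
$$
y_i=\mu+Ax_i,\qquad i=1,\dots,n,\qquad A=\Sigma^{1/2}, \tag{1}
$$
where $A$ is symmetric and positive definite. The entries of $X=(x_1,\dots,x_n)$ are independent with a common law $F$ that does not depend on $n$. The loss, the risk and the minimax risk are
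$$
L(\delta)=\|A^{-1}(\delta-\mu)\|^2,\qquad R(\delta)=\mathrm E\,L(\delta),\qquad \mathcal R_{n,p}=\inf_\delta\ \sup_{\mu\in\mathbb R^p,\ \Sigma\succ0}R(\delta).
$$
The estimators in the infimum may depend on $F$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_j$ for the $j$th largest eigenvalue. Scalar functions act on vectors coordinatewise.

Assumption (A1) below is in force throughout. The other two are used only where stated.

- **(A1)** $F$ is symmetric about zero, with unit variance and finite fourth moment.
- **(A2)** $F$ has an absolutely continuous density $f$ whose score $\rho=-f'/f$ satisfies $\int\rho(z)^2(1+z^4)\,dF(z)<\infty$.
- **(A3)** $F$ has a positive density whose score $\rho$ has bounded continuous first and second derivatives.

The logistic law and Student's law with more than four degrees of freedom satisfy all three after standardization. The Laplace law satisfies (A1) and (A2).

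The Fisher information $\mathcal I\in[1,\infty]$ is defined by
$$
\frac1{\mathcal I}=\inf\Big\{\int\chi^2dF:\ \chi\in C_c^\infty(\mathbb R)\text{ odd},\ \int\chi'dF=1\Big\}. \tag{2}
$$
It is finite exactly when $F$ has an absolutely continuous density with $\int\rho^2dF<\infty$, and it then equals this integral [15, Section 4.4]. The restriction to odd $\chi$ is harmless by symmetry. We have $\mathcal I=1$ only for the normal law.

The construction starts from a scalar fact. The average of an odd function of centred observations has mean zero and is unchanged by translations. For non-normal data it can be correlated with the error of the sample mean, and can thus serve as a control variate. In high dimension, however, a typical linear combination of the entries of $x_i$ is almost normal. We need of the order of $p$ combinations that are not.

Let $n\ge20$, $m=\lfloor n/10\rfloor$, $N=2m$ and $q=\lfloor m/2\rfloor$. Split the sample into five folds of size $N$, leaving at most nine observations unused. Fold $k$ has observations $y_{k,i}$, mean $\bar y_k$ and covariance estimate
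$$
S_k=\frac1{2m}\sum_{i=1}^m(y_{k,2i}-y_{k,2i-1})(y_{k,2i}-y_{k,2i-1})^\top=AW_kA^\top .
$$
Here $W_k=m^{-1}\sum_i\tilde x_{k,i}\tilde x_{k,i}^\top$ and $\tilde x_{k,i}=(x_{k,2i}-x_{k,2i-1})/\sqrt2$. The entries of these vectors are independent, and their law again satisfies (A1). Put
$$
B=(S_2+\gamma I)^{-1/2},\qquad \gamma=\begin{cases}\lambda_q(S_2),&p\ge q,\\0,&p<q,\end{cases}\qquad D=BA, \tag{3}
$$
with $B=0$ if the inverse does not exist. Then $B(y_i-\mu)=Dx_i$.

**Theorem 1.** *Let $p\le\bar cn$. There are constants $C_0\ge1$ and $\varepsilon_0\in(0,1)$, depending only on $\bar c$, such that the following hold as $n\to\infty$, uniformly in $\Sigma$.*

*(a) $\mathrm P(\|D\|>C_0)=O(1/n)$, uniformly in $p$.*

*(b) $\mathrm P(\operatorname{tr}D<\varepsilon_0p)\to0$, uniformly in $p$.*

*(c) If $p/n\to c\in[0,1/20)$, then $p^{-1}\|D-I\|_F^2\le20c+o_P(1)$.*

By (a) and (b), a fixed fraction of the diagonal entries of $D$ stay away from zero, however ill-conditioned $\Sigma$ may be.

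For $K\ge1$, let $\mathcal C_K$ be the set of odd $C^2$ functions with $|\psi'|,|\psi''|\le K$. For such a function define
$$
\xi(\psi)=\frac1N\sum_{i=1}^N\psi\{B(y_{1,i}-\bar y_1)\},\qquad \tilde\mu(\psi)=\bar y_1-S_3B^\top\xi(\psi). \tag{4}
$$
The matrix $S_3$ returns the correction to the scale of the data. It needs to be unbiased for $\Sigma$, but not consistent.

To describe the risk of (4), treat $D$ as fixed and let $x$ have independent entries from $F$. Set
$$
u=Dx,\qquad \Pi=\operatorname{diag}\{\mathrm E\,\psi'(u)\},\qquad e=\psi(u)-\Pi u,\qquad h_D=D^\top e,
$$
$$
J_D(\psi)=\frac1p\,\mathrm E\|x-h_D\|^2+\frac1m\,\mathrm E\|h_D\|^2. \tag{5}
$$
Note that $J_D\ge0$ and $J_D(0)=1$.

**Theorem 2.** *Let $p\le\bar cn$.*

*(a) On the event $\|D\|\le C_0$, uniformly in $\mu$, $\Sigma$ and $\psi\in\mathcal C_K$,*
$$
\mathrm E\big[L\{\tilde\mu(\psi)\}\mid B\big]=\frac pN\big\{J_D(\psi)+O(K^2n^{-1/2})\big\}.
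$$

*(b) Suppose that $F$ is not normal. There are $\varepsilon>0$, $a\in\mathbb R$ and a rational $t>0$, depending only on $F$ and $\bar c$, such that $\psi(z)=a\sin(tz)$ satisfies $J_D(\psi)\le1-2\varepsilon$ whenever $\|D\|\le C_0$ and $\operatorname{tr}D\ge\varepsilon_0p$.*

The coordinates of $Dx$ have different laws, which depend on the unknown $\Sigma$. Part (b) shows that a single sine function nevertheless works for all $\Sigma$.

## 3. Bona fide estimator

We now choose $\psi$ from the data. Enumerate the positive rationals as $t_1,t_2,\dots$, put $\psi_l(z)=\sin(t_lz)/(1+t_l)^2$ and $K_n=\lceil\log n\rceil$, and let
$$
\Psi_n=\Big\{\sum_{l\le K_n}a_l\psi_l:\ \sum_l|a_l|\le K_n\Big\}\subset\mathcal C_{K_n}.
$$
From the fourth fold compute
$$
\hat u_i=B(y_{4,i}-\bar y_4),\qquad \hat\Pi=\operatorname{diag}\Big\{\frac1N\sum_i\psi'(\hat u_i)\Big\},\qquad \hat e_i=\psi(\hat u_i)-\hat\Pi\hat u_i .
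$$
The empirical version of (5) is
$$
\hat J(\psi)=1-\frac2{pN}\sum_i\hat u_i^\top\hat e_i+\frac{1+p/m}{pN}\sum_i\hat e_i^\top BS_5B^\top\hat e_i .
$$
This is a convex quadratic function of the coefficients $a_l$. Let $\hat\psi$ be its minimizer over $\Psi_n$ whose coefficient vector has the least Euclidean norm. With $b=B^\top\xi(\hat\psi)$, put
$$
\hat\mu_1=\bar y_1-S_3b\;\mathbb 1\{b^\top S_3b\le pn^{-3/4}\}. \tag{6}
$$
The indicator protects the risk on the rare event that $\|D\|$ is large. Define $\hat\mu_2,\dots,\hat\mu_5$ by shifting the labels of the folds cyclically. The proposed estimator is
$$
\hat\mu=(\hat\mu_1+\dots+\hat\mu_5)/5. \tag{7}
$$
It is translation equivariant. Apart from matrix products, it requires five eigendecompositions and five quadratic programs in $K_n$ variables.

**Theorem 3.** *The estimator $\hat\mu$ is unbiased and has the following properties.*

*(a) $\sup_{\mu,\Sigma}R(\hat\mu)\le\{1+o(1)\}\,p/n$ as $n\to\infty$, uniformly over $p\le\bar cn$.*

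*(b) If $F$ is not normal, there are $\varepsilon>0$ and $n_0$, depending only on $F$ and $\bar c$, such that*
$$
\sup_{\mu\in\mathbb R^p,\ \Sigma\succ0}R(\hat\mu)\le(1-\varepsilon)\,\frac pn\qquad\text{for all }n\ge n_0\text{ and }p\le\bar cn .
$$

*(c) If $p/n\to0$, then $\limsup\,(n/p)\sup_{\mu,\Sigma}R(\hat\mu)\le1/\mathcal I$.*

*(d) Under (A3) there is a constant $C_F$ such that, if $p/n\to c\in(0,\infty)$,*
$$
\limsup\ \sup_{\mu,\Sigma}R(\hat\mu)\le c/\mathcal I+C_Fc^2 .
$$

For Laplace entries $\mathcal I=2$, so (c) halves the risk of the sample mean. For uniform entries $\mathcal I=\infty$, and (c) gives a risk of smaller order than $p/n$.

### 3.1. Combination with a target

The gain in Theorem 3 can be added to the gain from shrinkage. Both $\hat\mu$ and the full sample mean $\bar y$ are unbiased. Hence, for every nonrandom target $\mu_0$ and nonrandom intensities $\alpha,\beta$,
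$$
R(\alpha\hat\mu+\beta\mu_0)=R(\alpha\bar y+\beta\mu_0)-\alpha^2\{p/n-R(\hat\mu)\}.
$$
This applies in particular to the limiting oracle intensities of [7], for which $\alpha=s/(c+s)$. Under the conditions of Theorem 3(b), replacing $\bar y$ by $\hat\mu$ lowers the risk of that oracle by at least $\varepsilon\alpha^2p/n$. This amount is largest when $s\to\infty$, which is where shrinkage alone gives nothing.

## 4. Benchmarks for arbitrary estimators

The next bounds hold for all estimators, including those that know $F$.

**Theorem 4.**

*(a) $\mathcal R_{n,p}\ge p/(n\mathcal I)$ for all $n$ and $p$.*

*(b) If $F$ is not normal and satisfies (A2), there are $\eta\in(0,1)$ and $p_0$, depending only on $F$, such that*
$$
\mathcal R_{n,p}\ge\frac{p}{n\mathcal I-\eta\min(n,p)}\qquad\text{for all }n\text{ and all }p\ge p_0 .
$$

*(c) If $p/n\to c\in(1,\infty)$, then $\liminf\mathcal R_{n,p}\ge c-1$. If $n\to\infty$ and $p/n\to\infty$, then $n\mathcal R_{n,p}/p\to1$.*

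Theorems 3 and 4 give the following statements, after passing to subsequences for the necessity parts.

**Corollary 1.** *Let $n\to\infty$ and write $r_n=n\mathcal R_{n,p}/p$.*

1. *If $p/n\to c\in(0,\infty)$, then the sample mean is asymptotically minimax, that is $r_n\to1$, if and only if $F$ is normal.*
2. *If $F$ is not normal, then $\limsup r_n<1$ if and only if $p=O(n)$.*
3. *If $F$ is not normal and satisfies (A2), then $r_n\to1/\mathcal I$ if and only if $p=o(n)$.*
4. *If $F$ is not normal and satisfies (A2) and (A3), and $p/n\to c\in(0,1]$, then*
$$
\frac c{\mathcal I}+\frac{\eta c^2}{\mathcal I^2}\le\liminf\mathcal R_{n,p}\le\limsup\ \sup_{\mu,\Sigma}R(\hat\mu)\le\frac c{\mathcal I}+C_Fc^2 .
$$

For normal data, ignorance of $\Sigma$ does not change the minimax risk. By part 4, for smooth non-normal laws and small $c$ it costs a number of observations of exact order $p$.

## 5. Other square roots of the covariance matrix

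Theorem 1 uses the symmetry of $A$. Suppose now that $A$ in (1) is an arbitrary invertible matrix, and let $\mathcal R^*_{n,p}$ be the minimax risk over all $(\mu,A)$. Since $\mathcal R^*_{n,p}\ge\mathcal R_{n,p}$, Theorem 4 remains valid. The improvement persists at least for small $p/n$.

**Theorem 5.** *If $p/n\to0$, then $n\mathcal R^*_{n,p}/p\to1/\mathcal I$. Consequently, for every non-normal $F$ there is $c_0>0$ such that $\limsup\mathcal R^*_{n,p}<c$ whenever $p/n\to c\in(0,c_0)$.*

The estimator in the proof depends on $F$ and searches over all rotations, so we make no claim about its computational cost. Auddy and Yuan [1] studied the recovery of the mixing matrix itself. They showed that its sample complexity is linear in $p$, whereas low-degree algorithms need roughly $p^2$ observations.

## 6. Summary

In model (1) with symmetric non-normal entries and finite fourth moment, the sample mean can be improved by a constant factor at every finite concentration ratio. The improvement is uniform over all mean vectors and covariance matrices. The dimension condition $p=O(n)$ for such an improvement is sharp. For regular densities, so is the condition $p=o(n)$ for attaining the information bound.

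We have not determined the exact minimax risk for non-normal laws at fixed $c>0$. The constant $\varepsilon$ obtained from the proof is small, and we have not assessed the estimator numerically. Skewed laws are not covered, because the control variates then have unknown means. Arbitrary mixing matrices are covered only for small $c$.

## Appendix

Constants denoted by $C$ depend only on $F$ and $\bar c$ and may change from line to line. We use two elementary bounds repeatedly. First, $\mathrm E(d^\top x)^4\le C\|d\|^4$ for nonrandom $d$. Second, the average of $N$ independent copies of a centred variable $z$ has fourth moment at most $3\,\mathrm Ez^4/N^2$.

We also use two published results. Let $W=m^{-1}\sum_{i\le m}z_iz_i^\top$, where the $z_i\in\mathbb R^p$ have independent entries from a fixed law with mean zero, variance one and finite fourth moment. Let $p/m\to y\in[0,\infty)$.

- **(R1)** In probability, $\|W\|\to(1+\sqrt y)^2$. If $y<1$, then also $\lambda_{\min}(W)\to(1-\sqrt y)^2$ and $p^{-1}\operatorname{tr}W^{-1}\to(1-y)^{-1}$. See [3, 4]; the case $y=0$ follows by interlacing.
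- **(R2)** If $U$ is a nonrandom $p\times q$ matrix with orthonormal columns and $q/m\to1/2$, then $\mathrm P\{\lambda_{\min}(U^\top WU)\ge1/16\}\to1$. This is the exact separation theorem of [2] for the population matrix $UU^\top$, since $1/16<(1-2^{-1/2})^2$.

**Proof of Theorem 1.** Write $W=W_2$, $r=\min(p,q)$ and $\lambda=\lambda_r(\Sigma)$. Let the columns of $U$ be $r$ leading orthonormal eigenvectors of $\Sigma$, and put $\kappa=(2+\sqrt{10\bar c})^2$. Consider the event
$$
\mathcal E=\{\|W\|\le\kappa,\ \lambda_{\min}(U^\top WU)\ge1/16\}.
$$
Every sequence of pairs $(p,\Sigma)$ has a subsequence along which $p/m$ converges. Hence (R1) and (R2) give $\mathrm P(\mathcal E)\to1$ uniformly in $p$ and $\Sigma$.

(a) Let $Z=\lambda_{\min}(W+I-UU^\top)$. Decompose a unit vector as $v=v_1+v_2$ with $v_1=UU^\top v$, and put $Q=v^\top Wv+\|v_2\|^2$. On $\mathcal E$,
$$
\tfrac14\|v_1\|\le\|W^{1/2}v_1\|\le\|W^{1/2}v\|+\sqrt\kappa\,\|v_2\|\le(1+\sqrt\kappa)\sqrt Q .
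$$
Since $1\le\|v_1\|+\|v_2\|$, we obtain $Z\ge z_0:=(5+4\sqrt\kappa)^{-2}$ on $\mathcal E$. Thus $\mathrm EZ\ge3z_0/4$ for large $n$.

Let $Z_i$ be the value of $Z$ after the $i$th summand of $W$ is deleted, and let $w_i$ be a corresponding unit eigenvector, chosen independently of $\tilde x_{2,i}$. Then
$$
0\le Z-Z_i\le(w_i^\top\tilde x_{2,i})^2/m .
$$
The Efron–Stein inequality $\operatorname{Var}Z\le\sum_i\mathrm E(Z-Z_i)^2$ [8] gives $\operatorname{Var}Z\le C/m$. By Chebyshev's inequality, $\mathrm P(Z<z)=O(1/n)$ for $z=z_0/2$.

Suppose that $Z\ge z$. We have $D^\top D=(W+\gamma\Sigma^{-1})^{-1}$. If $p<q$, then $Z=\lambda_{\min}(W)$, and so $\|D\|\le z^{-1/2}\le1/z$. If $p\ge q$, every $v$ in the range of $U$ satisfies
$$
v^\top S_2v\ge z\|Av\|^2\ge z\lambda\|v\|^2 .
$$
The Courant–Fischer theorem gives $\gamma\ge z\lambda$. As $\lambda\Sigma^{-1}\succeq I-UU^\top$,
$$
W+\gamma\Sigma^{-1}\succeq z(W+I-UU^\top)\succeq z^2I .
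$$
This proves (a) with $C_0=1/z$.

(b) On $\mathcal E$ we have $S_2\preceq\kappa\Sigma$. Hence $\gamma\le\kappa\lambda$ and $S_2+\gamma I\preceq\kappa(\Sigma+\lambda I)$. The map $M\mapsto M^{-1/2}$ reverses the order of positive definite matrices, so $B\succeq\kappa^{-1/2}(\Sigma+\lambda I)^{-1/2}$. Since $A$ is symmetric and positive definite,
$$
\operatorname{tr}D=\operatorname{tr}(BA)\ge\kappa^{-1/2}\sum_{j=1}^p\Big\{\frac{\lambda_j(\Sigma)}{\lambda_j(\Sigma)+\lambda}\Big\}^{1/2}\ge\frac r{\sqrt{2\kappa}} .
$$
For large $n$ we have $r\ge p\min\{1,1/(21\bar c)\}$, which proves (b).

(c) Here $p/m\to y=10c<1/2$, so $\gamma=0$ for large $n$. On $\mathcal E$ we have $\|D\|_F^2=\operatorname{tr}W^{-1}$. The matrix $D$ is a product of two positive definite matrices. Its eigenvalues are therefore positive, and their product is $(\det W)^{-1/2}$. Two applications of the arithmetic–geometric mean inequality give
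$$
p^{-1}\operatorname{tr}D\ge(\det W)^{-1/(2p)}\ge(p^{-1}\operatorname{tr}W)^{-1/2}=1+o_P(1).
$$
By (R1),
$$
p^{-1}\|D-I\|_F^2=p^{-1}\operatorname{tr}W^{-1}-2p^{-1}\operatorname{tr}D+1\le\frac y{1-y}+o_P(1).
$$
Finally, $y/(1-y)\le20c$. $\square$

The proof of Theorem 2 needs a sign property of characteristic functions.

**Lemma 1.** *Let $F$ satisfy (A1), be non-normal and have characteristic function $\phi$. Then the odd function $g(t)=-\phi'(t)-t\phi(t)$ has a constant nonzero sign on some interval $(0,t_0]$ with $t_0\le1$.*

**Proof of Lemma 1.** Let $z\sim F$ and $\nu_l=\mathrm Ez^{2l}\in(0,\infty]$. Then $g(t)=\mathrm E\{z\sin(tz)\}-t\,\mathrm E\cos(tz)$. The normal law is determined by its moments, so there is a least $r\ge2$ with $\nu_r\ne(2r-1)\nu_{r-1}$. The moment $\nu_r$ may be infinite, but $\nu_{r-1}$ is finite.

By the alternating Taylor bounds for the sine,
$$
\sin v=\sum_{l=0}^{r-2}\frac{(-1)^lv^{2l+1}}{(2l+1)!}+(-1)^{r-1}v^{2r-1}w(v),
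$$
where $w$ is continuous and $0\le w\le w(0)=1/(2r-1)!$. Moreover,
$$
t\,\mathrm E\cos(tz)=\sum_{l=0}^{r-1}\frac{(-1)^l\nu_lt^{2l+1}}{(2l)!}+o(t^{2r-1}).
$$
The terms with $l\le r-2$ cancel in $g$. Hence, as $t\downarrow0$,
$$
\frac{(-1)^{r-1}g(t)}{t^{2r-1}}=\mathrm E\{z^{2r}w(tz)\}-\frac{\nu_{r-1}}{(2r-2)!}+o(1)\ \longrightarrow\ \frac{\nu_r-(2r-1)\nu_{r-1}}{(2r-1)!}\ne0 .
$$
The limit follows from dominated convergence if $\nu_r<\infty$, and from Fatou's lemma otherwise. $\square$

**Proof of Theorem 2.** (a) Condition on $B$, and let bars denote averages over the first fold. With $v=D^\top\xi(\psi)$,
$$
A^{-1}\{\tilde\mu(\psi)-\mu\}=\bar x-W_3v .
$$
The matrix $W_3$ is independent of $(\bar x,v)$. It satisfies $\mathrm EW_3=I$ and $\mathrm EW_3^2=\{1+(p+\tilde\nu-2)/m\}I$, where $\tilde\nu$ is the fourth moment of an entry of $\tilde x_{3,1}$. The conditional risk is therefore
$$
\frac pN-2\,\mathrm E\,\bar x^\top v+\Big\{1+\frac pm+O(n^{-1})\Big\}\mathrm E\|v\|^2. \tag{8}
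$$

Put $u_i=Dx_{1,i}$. The rows of $D$ have norm at most $C_0$, so $\mathrm Eu_{ij}^4\le C$. Taylor's formula gives $\xi(\psi)=\bar e+\zeta$, where
$$
|\zeta_j|\le|\bar u_j|\,\Big|\frac1N\sum_i\psi'(u_{ij})-\Pi_{jj}\Big|+K\bar u_j^2 .
$$
By the Cauchy–Schwarz inequality, $\mathrm E\|\zeta\|^2\le CK^2p/N^2$.

Symmetry gives $\mathrm Ee=0$. Hence
$$
\mathrm E\,\bar x^\top\bar h_D=N^{-1}\mathrm E\,x^\top h_D,\qquad \mathrm E\|\bar h_D\|^2=N^{-1}\mathrm E\|h_D\|^2 .
$$
Also, $|\psi(z)|\le K|z|$ implies
$$
\|h_D\|\le2KC_0^2\|x\|. \tag{9}
$$
Substituting $v=\bar h_D+D^\top\zeta$ in (8) proves (a). It also shows that
$$
\mathrm E\|v\|^2\le CK^2p/n. \tag{10}
$$

(b) Let $\sigma$ be the sign in Lemma 1. Choose a rational $t\in(0,t_0/C_0]$, and compute $e$ and $h_D$ for the function $\sin(t\,\cdot)$. The characteristic function of $u_j$ is $\phi_j(t)=\prod_k\phi(tD_{jk})$. Therefore
$$
\mathrm E\,u_je_j=-\phi_j'(t)-t\,\phi_j(t)\sum_kD_{jk}^2=\sum_kD_{jk}\,g(tD_{jk})\prod_{l\ne k}\phi(tD_{jl}).
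$$
Each product on the right is the characteristic function at $t$ of a symmetric variable with variance at most $C_0^2$. It is thus at least $1-t^2C_0^2/2\ge1/2$. Since $g$ is odd, all nonzero summands have the sign $\sigma$. Keeping only those with $k=j$ gives
$$
\frac\sigma p\,\mathrm E\,x^\top h_D=\frac\sigma p\sum_j\mathrm E\,u_je_j\ge\frac1{2p}\sum_j|D_{jj}\,g(tD_{jj})| .
$$

At least $\varepsilon_0p/(2C_0)$ diagonal entries of $D$ lie in $[\varepsilon_0/2,C_0]$. The right-hand side is therefore at least
$$
\ell=\frac{\varepsilon_0}{4C_0}\ \min_{\varepsilon_0/2\le z\le C_0}z\,|g(tz)|>0 .
$$
By (9), $J_D\{\sigma\tau\sin(t\,\cdot)\}\le1-2\tau\ell+C\tau^2$ for $\tau>0$. Taking $\tau=\ell/C$ completes the proof. $\square$

The proof of Theorem 3 uses three properties of the criterion (5).

**Lemma 2.** *Uniformly over $p\le\bar cn$ and $\|D\|\le C_0$, the following hold.*

*(a) $\mathrm E\{\sup_{\Psi_n}|\hat J-J_D|\mid B\}\le CK_n^4n^{-1/2}$.*

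*(b) For each fixed $\psi\in\mathcal C_K$, $\ \inf_{\Psi_n}J_D\le J_D(\psi)+o(1)$.*

*(c) For $\psi\in\mathcal C_K$, $\ \mathrm E\|h_D-h_I\|^2\le CK^2\|D-I\|_F^2$.*

**Proof of Lemma 2.** (a) The difference $\hat J-J_D$ is the sum of a linear form and a quadratic form in the coefficients $a_l$. By polarization, it suffices to show that each form has expected absolute value $O(n^{-1/2})$ at every fixed $\psi\in\mathcal C_2$. Indeed, the forms have $O(K_n^2)$ coefficients, and $\sum|a_l|\le K_n$.

Define $u_i$, $e_i$ and $h_i$ from $x_{4,i}$ as in (5). Then $\hat u_i=u_i-\bar u$ and
$$
\hat e_i-e_i=\psi(\hat u_i)-\psi(u_i)+\hat\Pi\bar u-(\hat\Pi-\Pi)u_i .
$$
Both $\bar u_j$ and $\hat\Pi_{jj}-\Pi_{jj}$ have fourth moments $O(n^{-2})$. Hence
$$
\mathrm E\|\hat u_i-u_i\|^2+\mathrm E\|\hat e_i-e_i\|^2\le Cp/n .
$$
Moreover, $BS_5B^\top=DW_5D^\top$, where $W_5$ has mean $I$ and is independent of the fourth fold. By the Cauchy–Schwarz inequality, removing the hats from $\hat u_i$ and $\hat e_i$ changes each of the two normalized sums in $\hat J$ by $O(n^{-1/2})$ in $L^1$.

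Up to bounded factors, the resulting sums are
$$
\frac1N\sum_i\frac{x_{4,i}^\top h_i}p\qquad\text{and}\qquad\frac1{Nm}\sum_{i,l}\frac{(h_i^\top\tilde x_{5,l})^2}p .
$$
Their means are $p^{-1}\mathrm E\,x^\top h_D$ and $p^{-1}\mathrm E\|h_D\|^2$. By (9), each summand has second moment at most $C\,\mathrm E\|x\|^4/p^2\le C$. Summands that share no index are independent. Both variances are therefore $O(1/n)$, which proves (a).

(b) Let $T$ be a positive integer. The function $\psi'$ is even. By Fejér's theorem there is a cosine polynomial $P$, with frequencies in $\mathbb Z/T$, such that $|P|\le K$ everywhere and $|P-\psi'|\le1/T$ on $[-\pi T,\pi T]$. Its primitive vanishing at zero has the form $a_0z+\psi^*(z)$, where $\psi^*\in\Psi_n$ for all large $n$.

The difference $\Delta(z)=\psi(z)-a_0z-\psi^*(z)$ satisfies
$$
|\Delta'(z)|\le\frac{1+2K|z|}T,\qquad|\Delta(z)|\le\frac{|z|+2Kz^2}T .
$$
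The map $\psi\mapsto h_D$ is linear and vanishes on linear functions. Since $\mathrm Eu_j^4\le C$, the vectors $h_D$ belonging to $\psi$ and $\psi^*$ have mean squared distance at most $CK^2p/T^2$. Together with (9), this gives $|J_D(\psi)-J_D(\psi^*)|\le CK^2/T$. As $T$ is arbitrary, (b) follows.

(c) Indicate the dependence on $D$ by subscripts. Then
$$
h_D-h_I=D^\top(e_D-e_I)+(D-I)^\top e_I .
$$
The entries of $e_I$ are independent and centred, with variance at most $4K^2$. This bounds the second term. For the first term,
$$
e_D-e_I=\psi(Dx)-\psi(x)-\Pi_D(D-I)x-(\Pi_D-\Pi_I)x .
$$
The $j$th diagonal entry of $\Pi_D-\Pi_I$ is bounded in absolute value by $K$ times the norm of the $j$th row of $D-I$. Hence $\mathrm E\|e_D-e_I\|^2\le9K^2\|D-I\|_F^2$. $\square$

**Proof of Theorem 3.** Replace every $x_{k,i}$ in one fold $k$ by $-x_{k,i}$. This preserves the distribution of the data and changes the sign of $\hat\mu_k-\mu$. The other four estimators are unchanged, because they use fold $k$ only through its covariance estimate or through the criterion $\hat J$. The five errors are therefore centred and uncorrelated. Thus $\hat\mu$ is unbiased and $R(\hat\mu)=R(\hat\mu_1)/5$.

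Let $\bar x$ be the average of the $x_{1,i}$ and put $v=D^\top\xi(\hat\psi)$, so that $b^\top S_3b=v^\top W_3v$. Since $\|W_3v\|^2\le\|W_3\|\,v^\top W_3v$, definition (6) always gives
$$
L(\hat\mu_1)\le2\|\bar x\|^2+2\|W_3\|\,pn^{-3/4}.
$$
We have $\mathrm E\|W_3\|\le(\mathrm E\operatorname{tr}W_3^2)^{1/2}\le C\sqrt n$. The event $\|D\|>C_0$ depends only on the second fold and has probability $O(1/n)$. Its contribution to $R(\hat\mu_1)$ is thus $o(p/n)$.

On the event $\|D\|\le C_0$ we use instead
$$
L(\hat\mu_1)\le L\{\tilde\mu(\hat\psi)\}+\|\bar x\|^2\,\mathbb 1\{v^\top W_3v>pn^{-3/4}\}.
$$
The pair $(B,\hat\psi)$ is independent of folds 1 and 3, so Theorem 2(a) and (10) apply conditionally on it. By Markov's inequality, the last indicator has mean $O(K_n^2n^{-1/4})$. Since $\mathrm E\|\bar x\|^4\le C(p/n)^2$, the last term has mean $o(p/n)$.

Finally, $J_D(\hat\psi)\le\inf_{\Psi_n}J_D+2\sup_{\Psi_n}|\hat J-J_D|$. Lemma 2(a) and $5N/n\to1$ give
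$$
\frac np\,R(\hat\mu)\le\mathrm E\Big[\mathbb 1\{\|D\|\le C_0\}\inf_{\psi\in\Psi_n}J_D(\psi)\Big]+o(1), \tag{11}
$$
uniformly in $\mu$, $\Sigma$ and $p\le\bar cn$.

(a) The infimum in (11) lies in $[0,1]$.

(b) The function in Theorem 2(b) belongs to $\Psi_n$ for large $n$. By Theorem 1(b), the right-hand side of (11) is at most $1-2\varepsilon+o(1)$.

(c) Take any $\chi$ allowed in (2) and put $\psi=-\chi$. Then $x-h_I=\chi(x)$. Theorem 1(c), Lemma 2(c) and $p/m\to0$ give $J_D(\psi)\to\int\chi^2dF$ in probability, uniformly in $\Sigma$. Apply Lemma 2(b) and bounded convergence in (11), and then minimize over $\chi$.

(d) For $c\ge1/20$ the claim follows from (a), provided $C_F\ge20$. For $c<1/20$ take $\bar c=1$ and $\psi=-\rho/\mathcal I$. Since $\int\rho'dF=\mathcal I$, we have $x-h_I=\rho(x)/\mathcal I$. For every $D$, integration by parts gives
$$
\mathrm E\,\rho(x)^\top h_D=\mathrm E\operatorname{div}h_D=\operatorname{tr}\big(D^\top[\operatorname{diag}\{\mathrm E\,\psi'(u)\}-\Pi]D\big)=0 .
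$$
Thus $\rho(x)$ is orthogonal to $h_D-h_I$. By Lemma 2(c) and (9), on the event $\|D\|\le C_0$,
$$
J_D(\psi)=\frac1{\mathcal I}+\frac{\mathrm E\|h_D-h_I\|^2}p+\frac{\mathrm E\|h_D\|^2}m\le\frac1{\mathcal I}+C\Big(\frac{\|D-I\|_F^2}p+\frac pm\Big).
$$
Theorem 1(c), Lemma 2(b) and (11) finish the proof. $\square$

**Proof of Theorem 4.** In this proof constants depend only on $F$, and bars denote averages over the whole sample. We may assume that $\delta$ has finite maximal risk. Parts (a) and (b) use the integration by parts that underlies the van Trees inequality [13].

(a) We may assume $\mathcal I<\infty$. Give $\mu$ the prior $\mathcal N(0,\tau^2I)$. Independently, give $\Omega=A^{-1}$ a prior $\pi$ supported on the symmetric matrices with $\|\Omega-I\|\le1/2$. Then $\frac23I\preceq A\preceq2I$. The likelihood is
$$
(\det\Omega)^n\prod_{i,j}f\big([\Omega(y_i-\mu)]_j\big).
$$
Put $\rho_i=\rho(x_i)$, $T_1=\sum_i\rho_i$ and $\theta=\Omega(\delta-\mu)$. The gradient of the joint log-density with respect to $\mu$ is $\Omega T_1-\mu/\tau^2$. Integration by parts in $\mu$ gives
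$$
\mathrm E\,\theta^\top(T_1-A\mu/\tau^2)=p. \tag{12}
$$
We have $\mathrm E\|T_1\|^2=np\mathcal I$ and $\mathrm E\|A\mu/\tau^2\|^2\le4p/\tau^2$. Apply the Cauchy–Schwarz inequality and let $\tau\to\infty$.

(b) We improve (12) by using the score for $\Omega$. Choose the density
$$
\pi(\Omega)\propto\omega(\|\Omega-I\|)^2\exp(-\beta p\|\Omega-I\|_F^2),\qquad\omega(t)=\min\{1,(2-4t)_+\}.
$$
The absolute constant $\beta$ is so large that the Gaussian law without the factor $\omega^2$ gives probability at least $1/2$ to $\{\|\Omega-I\|\le1/4\}$. This is possible because a symmetric Gaussian matrix whose entries have variance $O(1/p)$ has bounded expected norm.

Gradients are taken in the space of symmetric matrices with the Frobenius inner product. The Gaussian factor contributes at most $\beta p^{3/2}$ to $\|\nabla\log\pi\|_F$. The operator norm is 1-Lipschitz and $\mathrm E(\omega'/\omega)^2\le32$, so the other factor has bounded mean square. Thus
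$$
\mathrm E\|\nabla\log\pi\|_F^2\le Cp^3 .
$$

The gradient of the joint log-density with respect to $\Omega$ is
$$
M=\nabla\log\pi+\sum_iM_i,\qquad M_i=A-\tfrac12\big(\rho_ix_i^\top A+Ax_i\rho_i^\top\big).
$$
As a function of $\Omega$, the joint density is compactly supported and absolutely continuous on lines. Hence $\mathrm E(M\mid y_1,\dots,y_n,\mu)=0$.

Define $T_2=AMA\bar x$. We first bound its second moment. The matrix $M$ is even in each $x_i$, so the vectors $MAx_i$ are orthogonal and
$$
\mathrm E\|T_2\|^2\le\frac4n\,\mathrm E\|MAx_1\|^2 .
$$
Given $\Omega$, the $M_i$ are independent and centred, and $M-M_1$ is independent of $x_1$. By (A1) and (A2),
$$
\mathrm E\|M_1\|_F^2\le C\big(p+\mathrm E\|\rho_1\|^2\|x_1\|^2\big)\le Cp^2,
$$
$$
\mathrm E\|M_1Ax_1\|^2\le C\big(p+\mathrm E\|\rho_1\|^2\|x_1\|^4\big)\le Cp^3 .
$$
It follows that
$$
\mathrm E\|T_2\|^2\le Cp^2(n+p)/n. \tag{13}
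$$

Since $A\bar x=\bar y-\mu$, conditioning on the data and on $\mu$ gives
$$
\mathrm E\,\theta^\top T_2=\mathrm E\,(\delta-\mu)^\top M(\bar y-\mu)=0. \tag{14}
$$
The case $\delta=\bar y$ shows that $\mathrm E\,\bar x^\top T_2=0$. With $s_i=\rho_i-x_i$, parity now yields
$$
\mathrm E\,T_1^\top T_2=\sum_i\mathrm E\,s_i^\top T_2=\mathrm E\,s_1^\top AMAx_1 .
$$
Because $\mathrm E\,x_1s_1^\top=0$, the terms of $M$ that do not involve $x_1$ contribute nothing. Therefore
$$
\mathrm E\,T_1^\top T_2=-\tfrac12\,\mathrm E\big\{(s_1^\top A\rho_1)(x_1^\top A^2x_1)+(s_1^\top A^2x_1)(\rho_1^\top Ax_1)\big\}.
$$

Given $\Omega$, the four bilinear forms have means $(\mathcal I-1)\operatorname{tr}A$, $\operatorname{tr}A^2$, $0$ and $\operatorname{tr}A$. The coordinates are independent and centred. Hence the covariance within each product is a linear combination of $\operatorname{tr}A^3$ and $\sum_jA_{jj}(A^2)_{jj}$, with coefficients that are finite by (A2). Both quantities are $O(p)$, so
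$$
\mathrm E\,T_1^\top T_2=-\tfrac12(\mathcal I-1)\,\mathrm E(\operatorname{tr}A\,\operatorname{tr}A^2)+O(p).
$$
Since $\mathcal I>1$, the absolute value of this expression is at least a positive multiple of $p^2$ for $p\ge p_0$. With (13), we obtain
$$
\min_t\mathrm E\|T_1-tT_2\|^2=np\mathcal I-\frac{(\mathrm E\,T_1^\top T_2)^2}{\mathrm E\|T_2\|^2}\le p\{n\mathcal I-\eta\min(n,p)\}
$$
for some $\eta\in(0,1)$.

By (14), identity (12) remains true with $T_1-tT_2$ in place of $T_1$. The law of $(T_1,T_2)$ does not depend on $\tau$. The Cauchy–Schwarz inequality and the limit $\tau\to\infty$ prove (b).

(c) We first show that, for $p\ge n$,
$$
\mathcal R_{n,p}\ge\mathrm E\min\{\|Xw\|^2:\ \mathbf 1^\top w=1\}. \tag{15}
$$
Take independent priors $A\sim\mathcal W_p(p,I)$ and $\mu\sim\mathcal N(0,I)$, and condition on $X$. Let $\mathcal V$ be the span of the vectors $x_i-\bar x$. Its dimension $r$ is less than $p$. Partition vectors and matrices according to $\mathcal V\oplus\mathcal V^\perp$.

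The data, and hence $d=\delta-\bar y$, are functions of $(A_{11},A_{21},\bar y)$. The Schur complement $Z=A_{22}-A_{21}A_{11}^{-1}A_{12}$ has the law $\mathcal W_{p-r}(p-r,I)$ and is independent of $(A_{11},A_{21})$. For every $a\ne0$, the variable $\|a\|^2/(a^\top Z^{-1}a)$ has the $\chi^2_1$ law; see [18, Section 3.2] for both facts. Thus $\mathrm E\|Z^{-1}a\|^2=\infty$. Since $Z/\operatorname{tr}Z$ is independent of $\operatorname{tr}Z$, this expectation remains infinite when restricted to $\{\operatorname{tr}Z\le1\}$.

Conditioning also on $\bar y$ multiplies the density of $Z$ by a factor proportional to $\exp(-\|\bar y-A\bar x\|^2/2)$. This factor is bounded away from zero on $\{\operatorname{tr}Z\le1\}$. The loss equals $\|\bar x+A^{-1}d\|^2$, and the second block of $A^{-1}d$ is
$$
Z^{-1}(d_2-A_{21}A_{11}^{-1}d_1).
$$
The Bayes risk can therefore be finite only if this block vanishes almost surely. In that case $A^{-1}d\in\mathcal V$, which proves (15).

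If $X^\top X$ is invertible, the minimum in (15) equals $1/\{\mathbf 1^\top(X^\top X)^{-1}\mathbf 1\}$. Multiplying the columns of $X$ by independent random signs preserves its law. Jensen's inequality over these signs bounds the expectation in (15) below by $\mathrm E\{1/\operatorname{tr}(X^\top X)^{-1}\}$, where the integrand is taken as zero for singular $X^\top X$. By (R1) applied to $X^\top$, the trace tends in probability to $1/(c-1)$. Fatou's lemma proves the first assertion.

For the second assertion, fix an integer $k\ge2$ and form $\lfloor p/(kn)\rfloor$ disjoint blocks of $kn$ rows of $X$. The minimum in (15) is at least the sum of the minima for these blocks. Hence $\liminf n\mathcal R_{n,p}/p\ge(k-1)/k$. Let $k\to\infty$ and note that $\mathcal R_{n,p}\le p/n$. $\square$

**Proof of Theorem 5.** The lower bound is Theorem 4(a), and the sample mean attains it for normal $F$. Suppose that $F$ is not normal.

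The entries of $\tilde x_{2,i}$ have the characteristic function $\tilde\phi(s)=\phi(s/\sqrt2)^2$, and their law is not normal. Put
$$
\Gamma(s)=s^{-2}\log\tilde\phi(s)+\tfrac12,\qquad\Gamma(0)=0 .
$$
Apply Lemma 1 to $\tilde\phi$ and integrate the derivative of $\log\tilde\phi(s)+s^2/2$. This shows that $\Gamma$ is continuous on some interval $[0,t_0]$ and has a constant nonzero sign $\sigma$ on $(0,t_0]$. Let $t$ be the smallest maximizer of $\sigma\Gamma$ on $[0,t_0]$.

Define $H(d)=\sigma\,\mathrm E\cos(t\,d^\top\tilde x_{2,1})$. This function is $t$-Lipschitz, and for unit vectors $d$,
$$
H(d)=\sigma\exp\Big\{-\frac{t^2}2+t^2\sum_kd_k^2\,\Gamma(t|d_k|)\Big\}.
$$
On the unit sphere, $H$ is thus maximal at the signed coordinate vectors. For each $\vartheta\in(0,1)$, its values on $\{\|d\|_\infty\le1-\vartheta\}$ fall short of the maximum by at least a positive amount that does not depend on $p$.

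Let $\hat H(d)=\sigma m^{-1}\sum_i\cos(t\,d^\top\tilde x_{2,i})$. Symmetrization and the contraction inequality [8] give
$$
\mathrm E\sup_{\|d\|\le2}|\hat H(d)-H(d)|\le C\sqrt{p/m}\to0. \tag{16}
$$

Replace $B$ in (3) by $\hat OS_2^{-1/2}$, where the orthogonal matrix $\hat O$ maximizes the sum of $\hat H$ over the rows of $\hat OS_2^{-1/2}A$. This sum is observable, since the vectors $A\tilde x_{2,i}$ are. It is also unchanged by reflection of the second fold. As before, put $B=0$ if $S_2$ is singular.

As the rotation varies, $D=BA$ ranges over all matrices $OW_2^{-1/2}$ with $O$ orthogonal. By (R1), $\|W_2-I\|\to0$ in probability. Compare the maximizer with the candidate $O=I$ and use (16). The average of $H$ over the rows of the selected $O$ is then within $o_P(1)$ of the maximum of $H$ on the sphere.

Consequently, for each $\vartheta$, all but $o_P(p)$ rows of $O$ have an entry of absolute value greater than $1-\vartheta$. For small $\vartheta$ these entries lie in different columns, because $O$ is orthogonal. Hence there is a signed permutation matrix $P$ with
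$$
\|P^\top D-I\|_F^2=o_P(p),
$$
uniformly in $A$.

We have $\|D\|=\lambda_{\min}(W_2)^{-1/2}$ whenever $B\ne0$, so Theorem 1(a) still holds. The proofs of Theorem 2(a), Lemma 2 and (11) did not use the symmetry of $A$ or $B$. Finally, $J_D=J_{P^\top D}$ on odd functions. The proof of Theorem 3(c) therefore applies and gives the first assertion.

Since this holds along every sequence with $p/n\to0$, there are $c_0>0$ and $n_0$ such that $n\mathcal R^*_{n,p}/p\le(1+1/\mathcal I)/2<1$ whenever $n\ge n_0$ and $p\le c_0n$. This gives the second assertion. $\square$
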